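# A normal map-based Newton method with an optimal superlinear rate in the absence of semismoothness

Claude

*Autonomous unpublished manuscript*

**Abstract.** We extend the linesearch normal map-based semismooth Newton method of Zeng, Ouyang, and Milzarek [arXiv:2602.13000] to composite problems without second-order regularity. We only assume that the smooth part has a locally Lipschitz gradient and that the nonsmooth part is convex. For almost every linear perturbation of such a problem, every bounded infinite run of the new method converges q-superlinearly to a stationary point. With probability one, the error after $k$ iterations is at most $(C\ln^2k/\sqrt k)^k$. Semismoothness, nonsingularity, definability, and the Kurdyka-Łojasiewicz property are not assumed. Accuracy $\varepsilon$ is reached with $(2+o(1))\ln(1/\varepsilon)/\ln\ln(1/\varepsilon)$ proximal and gradient evaluations. We prove that this is optimal, including the factor 2, even among randomized methods that use generalized derivatives. The method also keeps the known convergence guarantees for semismooth problems, now without global Lipschitz continuity.

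**Keywords:** Normal map, nonsmooth Newton method, linesearch, superlinear convergence, generic problems, oracle complexity.

## 1 Introduction

We study the composite problem
$$\min_{x\in\mathbb R^n}\ \psi(x):=f(x)+\varphi(x),\tag{1}$$
where $f:\mathbb R^n\to\mathbb R$ is continuously differentiable and possibly nonconvex, and $\varphi:\mathbb R^n\to(-\infty,\infty]$ is convex, lower semicontinuous, and proper. For fixed $\lambda>0$, the stationary points of (1) correspond to the zeros of Robinson's normal map [3],
$$F(z):=\nabla f(\operatorname{prox}_{\lambda\varphi}(z))+\lambda^{-1}(z-\operatorname{prox}_{\lambda\varphi}(z)).\tag{2}$$

Building on the trust region method of Ouyang and Milzarek [2], Zeng, Ouyang, and Milzarek [1] solve $F(z)=0$ by a semismooth Newton method with a linesearch. Their main result [1, Theorem 3.14] gives q-superlinear convergence to an accumulation point $\bar z$. It assumes that $\nabla f$ is Lipschitz continuous on $\operatorname{dom}\varphi$, that $\psi$ is bounded below, and that six local conditions (C.1)–(C.6) hold. These require that $f$ is $C^2$, that $\operatorname{prox}_{\lambda\varphi}$ is semismooth at $\bar z$, and that the Newton matrices are uniformly invertible and satisfy a semidefiniteness condition. They also require bounded Hessian approximations of Dennis–Moré type and accurate linear solves.

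Regularity of this kind has been the basis of the theory since [4, 5]. Without it, Newton's method can fail for a strongly monotone Lipschitz equation in one variable [5]. Recent globalized methods [6, 7, 8] relax several of the other hypotheses, but keep a form of semismoothness. Quasi-Newton and secant methods rely on strict differentiability or semismoothness [10, 11, 12], and their explicit rates of the form $(C/k)^{k/2}$ are derived for smooth problems [13]. Proximal Newton methods, see [9] for recent results, avoid conditions on the proximity operator. They need second derivatives of $f$, however, and each iteration solves a problem of type (1) with a quadratic smooth part.

A common justification of these hypotheses is that they are typical for semialgebraic data. Locally Lipschitz semialgebraic maps are semismooth [14], and almost all linear perturbations of a semialgebraic problem are nondegenerate [15]. This justification does not extend to general convex $\varphi$. The proximity operator can fail to be semismooth at every point (Example 2.1), and a linear perturbation does not change that.

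### 1.1 Motivation and Contribution

We ask what remains of [1, Theorem 3.14] when all its local hypotheses are removed. For one fixed problem, linear convergence can be the best possible (Remark 4.2). We therefore consider the family
$$\psi_b(x):=f(x)-\langle b,x\rangle+\varphi(x),\qquad b\in\mathbb R^n,$$
and exclude a null set of parameters $b$. Such a set is missed with probability one whenever the linear term has a density, for instance in regularized least squares with an injective design matrix and Gaussian noise. Our contributions are as follows.

- **Superlinear convergence without local hypotheses.** Let $\nabla f$ be locally Lipschitz and let $\varphi$ be any proper, lower semicontinuous, convex function. For almost every $b$ and every starting point, bounded infinite runs of our method converge q-superlinearly, and almost surely
$$\|z_k-\bar z\|\le\big(C\ln^2k/\sqrt k\big)^k.$$
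On average, an iteration needs $1+o(1)$ evaluations of $F$ and no generalized derivative (Theorems 3.9 and 3.10).
- **Optimality.** No method with a local oracle can guarantee an error below $(\sqrt k\,\ln^{14}k)^{-k}$ after $k$ calls for almost every $b$. This holds even when $f$ is quadratic and $\psi_b$ is strongly convex (Theorem 4.1).
- **The earlier guarantees persist.** If the Newton step of [1] is offered as a second candidate, the conclusions of [1, Theorem 3.14] hold for our method without a global Lipschitz constant (Theorem 3.6). Accumulation points are stationary under local Lipschitz continuity (Theorem 3.3). This answers, for a modified linesearch, a question from [1, Section 5]. We also recover the standard Kurdyka-Łojasiewicz (KL) rates, which are faster than those in [1, Theorem 3.8].

Several ingredients are known. The merit function and the damped search path come from [1, 2]. Changing the proximal parameter during the linesearch is how forward-backward methods handle local Lipschitz continuity [16, 17]. Difference quotients with an increment proportional to the residual, and the reuse of old matrices, are the classical devices of Steffensen and Shamanskii [20]. It is elementary that such quotients give superlinear convergence, without a rate, at a zero with an invertible Fréchet derivative. Sampling near the iterate is familiar from gradient sampling [21]. Our main analytic tool is a version of Dorronsoro's theorem [19].

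To our knowledge, it is new to turn this theorem into a convergence rate, to attain that rate with one evaluation per step, and to prove it optimal. Average-case results for zero finding, such as [26], average over a distribution of smooth functions. In our upper bound the function is arbitrary and only the linear term is generic.

### 1.2 Notation

We use the Euclidean norm for vectors and the spectral norm for matrices. The closed ball with center $z$ and radius $r$ is $B_r(z)$, the unit vectors are $\mathbf e_1,\dots,\mathbf e_n$, and $t_+:=\max\{t,0\}$. We write
$$\chi(z):=\|F(z)\|,\qquad \chi_k:=\chi(z_k),\qquad x_k:=\operatorname{prox}_{\lambda\varphi}(z_k).$$
One *evaluation* consists of one proximal step and the computation of $f$, $\varphi$, and $\nabla f$ at the resulting point. The letter $C$ denotes constants that do not depend on $k$ and may change from line to line.

### 1.3 Organization

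Section 2 presents the algorithm, and Section 3 analyzes its global and local convergence. Section 4 proves the lower bound. Section 5 lists open questions.

## 2 Algorithm Framework

### 2.1 First-order Optimality and Preliminaries

If $x=\operatorname{prox}_{\lambda\varphi}(z)$, then $(z-x)/\lambda\in\partial\varphi(x)$. Consequently,
$$F(z)\in\partial\psi(x)=\nabla f(x)+\partial\varphi(x),\qquad z=x-\lambda\nabla f(x)+\lambda F(z).\tag{3}$$
In particular, $x$ is stationary if $F(z)=0$. The normal map of $\psi_b$ is $F-b$. As in [1, 2], we work with the merit function
$$H(\tau,z):=\psi(\operatorname{prox}_{\lambda\varphi}(z))+\frac{\tau\lambda}2\chi(z)^2.$$
It is continuous, because the Moreau envelope of $\varphi$ and the proximity operator are continuous.

**Example 2.1.** Let $E\subset\mathbb R$ be a Borel set such that both $E$ and its complement meet every open interval in a set of positive measure [27]. Put $\varphi(x):=\int_0^x\int_0^t\mathbb 1_E(s)\,ds\,dt$ and $\lambda=1$. The derivative of $\operatorname{prox}_\varphi$ takes each of the values $\frac12$ and $1$ on a dense set, so its Clarke Jacobian equals $[\frac12,1]$ everywhere. Hence, for all $z$ and $h$,
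$$\sup_{D\in\partial\operatorname{prox}_\varphi(z+h)}|\operatorname{prox}_\varphi(z+h)-\operatorname{prox}_\varphi(z)-Dh|\ge|h|/4.$$
Thus $\operatorname{prox}_\varphi$ is nowhere semismooth.

In place of derivatives at nearby points, we use the best linear approximation of $F$ at each scale. For $j=0,1,\dots$ and $h$ uniformly distributed on $B_{2^{-j}}(0)$, define
$$\beta_j(z):=2^j\min_{A\in\mathbb R^{n\times n}}\big(\mathbb E\|F(z+h)-F(z)-Ah\|^2\big)^{1/2},$$
and let $A_j(z)$ be the minimizer.

**Definition 2.2.** A zero $\bar z$ of $F$ is called *regular* if $F$ is differentiable at $\bar z$, the matrix $F'(\bar z)$ is invertible, and $\sum_j\beta_j(\bar z)^2<\infty$.

Regularity implies no continuity of $F'$ at $\bar z$. The next lemma, proved in Appendix A, shows that it holds generically.

**Lemma 2.3.** *Let $F:\mathbb R^n\to\mathbb R^n$ be locally Lipschitz continuous. Then:*

*(i) $\|A_{j+1}(z)-A_j(z)\|\le C(\beta_j(z)+\beta_{j+1}(z))$, where $C$ depends only on $n$.*

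*(ii) $\sum_j\beta_j(z)^2<\infty$ for almost every $z$.*

*(iii) For almost every $b$, all zeros of $F-b$ are regular zeros of $F-b$.*

### 2.2 Sampled Newton Step

By Lemma 2.3(ii), $\beta_j$ is smaller than $j^{-1/2}$ at most scales. This suggests a contraction factor of about $k^{-1/2}$ in iteration $k$. However, $\beta_j$ controls only a mean square error, so $F$ must be evaluated at points that are well spread at the current scale. We arrange this by adding noise that is slightly larger than the expected error of the step.

Let $u_k,w_k$, $k\ge0$, be independent and uniformly distributed on the shell $\mathcal S:=\{u:1\le\|u\|\le2\}$. Fix $c>0$ and set
$$\sigma_k:=\frac{c\ln^{3/2}(k+3)}{\sqrt{k+3}},\qquad\eta_k:=\frac{c\ln^2(k+3)}{\sqrt{k+3}},\qquad r_k:=\lambda\chi_k.$$
Let $N(y,r)$ be the matrix with columns $(F(y+r\mathbf e_i)-F(y))/r$, $i=1,\dots,n$.

> **Algorithm 1: Sampled Newton Step**
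>
> *Input:* $z_k$ and an invertible matrix $N$.
>
> 1. Set $z_k^s=z_k-N^{-1}F(z_k)+\sigma_kr_ku_k$.
> 2. If $\chi(z_k^s)>\eta_k\chi_k$, perform a *refresh*. Set $y=z_k+r_kw_k$ and replace $N$ by $N(y,r_k)$, or by $I/\lambda$ if $N(y,r_k)$ is singular. Then set $z_k^s=y-N^{-1}F(y)+\sigma_kr_ku_k$.
> 3. Return $z_k^s$ and $N$.

Step 1 costs one evaluation, and a refresh costs $n+2$ more.

Optionally, a second candidate $z_k+s_k$ can be supplied. We only require $s_k$ to be a measurable function of the past. The main example is the step of [1]. There, $M_k=B_kD_k+(I-D_k)/\lambda$ with $B_k\approx\nabla^2f(x_k)$ and $D_k\in\partial\operatorname{prox}_{\lambda\varphi}(z_k)$. The conjugate gradient method gives an approximate solution $q_k$ of $D_kM_kq=-D_kF(z_k)$, and
$$s_k=q_k-\lambda(M_kq_k+F(z_k)).\tag{4}$$

### 2.3 Linesearch Globalization

Each iterate carries a weight $\tau_k\in(0,\frac14]$, and we write $H_k:=H(\tau_k,z_k)$. In contrast to [1], the weights are allowed to increase. Put $\omega_k:=\min\{e^{-\sqrt k},\sqrt{\chi_k}\}$ and
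$$\mathcal H_k(\alpha,z):=H(\alpha/4,z)+\frac1{8\alpha\lambda}\big(\|\operatorname{prox}_{\lambda\varphi}(z)-x_k\|-\omega_k\big)_+^2.$$
Let $\hat z_k$ be a candidate with the smallest value of $\mathcal H_k(1,\cdot)$. Define $e_k$ by $\hat z_k=z_k+\lambda(e_k-F(z_k))$. For $\alpha\in\{1,\frac12,\frac14,\dots\}$, set
$$\xi_\alpha:=\begin{cases}\alpha e_k&\text{if }\alpha=1\text{ or }6\alpha^2\|e_k\|^2\le\tau_k\chi_k^2,\\0&\text{otherwise,}\end{cases}$$
and
$$\zeta_\alpha:=x_k-\alpha\lambda(\nabla f(x_k)-\xi_\alpha),\qquad p_\alpha:=\operatorname{prox}_{\alpha\lambda\varphi}(\zeta_\alpha),\qquad z_k(\alpha):=p_\alpha+\frac{\zeta_\alpha-p_\alpha}\alpha.$$
By (3), $z_k(1)=\hat z_k$. Since $(\zeta_\alpha-p_\alpha)/(\alpha\lambda)\in\partial\varphi(p_\alpha)$, we have $\operatorname{prox}_{\lambda\varphi}(z_k(\alpha))=p_\alpha$ and
$$F(z_k(\alpha))=\nabla f(p_\alpha)-\nabla f(x_k)+\xi_\alpha-\frac{p_\alpha-x_k}{\alpha\lambda}.\tag{5}$$
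The stepsize $\alpha$ is accepted if
$$\mathcal H_k(\alpha,z_k(\alpha))\le\psi(x_k)+\frac{\alpha\tau_k\lambda}4\chi_k^2.\tag{6}$$

**Lemma 2.4.** *Let $\alpha\le\frac12$. If $\nabla f$ is $L$-Lipschitz on the segment $[x_k,p_\alpha]$ and $\alpha\lambda L\le\frac12$, then (6) holds.*

*Proof.* Put $t=\alpha\lambda$, $a=\|p_\alpha-x_k\|/\sqrt t$, and $d=\sqrt t\,\|\xi_\alpha\|$. The subgradient inequality for $\varphi$ at $p_\alpha$ and the descent lemma for $f$ give
$$\psi(p_\alpha)\le\psi(x_k)+ad-\tfrac34a^2.$$
By (5), $\sqrt t\,\chi(z_k(\alpha))\le\frac32a+d$. Therefore,
$$\mathcal H_k(\alpha,z_k(\alpha))-\psi(x_k)\le ad-\tfrac34a^2+\tfrac18(\tfrac32a+d)^2+\tfrac18a^2=\tfrac32d^2-\tfrac{11}{32}(a-2d)^2.$$
The definition of $\xi_\alpha$ ensures $\frac32d^2\le\alpha\tau_k\lambda\chi_k^2/4$. ∎

> **Algorithm 2: A Linesearch Normal Map Newton Method with Sampling**
>
> *Input:* $z_0\in\mathbb R^n$ and $\lambda,c>0$. Set $\tau_0=\frac14$, $N=I/\lambda$, and $k=0$.
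>
> While $F(z_k)\ne0$:
> 1. Compute the candidate $z_k^s$ and update $N$ by Algorithm 1.
> 2. Optionally, compute the candidate $z_k+s_k$. Select $\hat z_k$.
> 3. Find the largest $\alpha_k\in\{1,\frac12,\frac14,\dots\}$ satisfying (6).
> 4. Set $z_{k+1}=z_k(\alpha_k)$, $\tau_{k+1}=\alpha_k/4$, and $k\leftarrow k+1$.

Condition (6) yields the descent estimate
$$H_k-H_{k+1}\ge\frac{\tau_k\lambda}4\chi_k^2+\frac1{8\lambda}\big(\|x_{k+1}-x_k\|-\omega_k\big)_+^2.\tag{7}$$

## 3 Convergence Analysis

If Algorithm 2 stops, it has found a stationary point. The convergence statements below therefore concern infinite runs. Unless probabilities are mentioned, they hold for every realization of $u_k$ and $w_k$.

### 3.1 Global Convergence

The following condition is in force throughout Section 3.

**Assumption 3.1.** The gradient $\nabla f$ is Lipschitz continuous on every bounded subset of $\operatorname{dom}\varphi$.

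It holds if $\nabla f$ is locally Lipschitz on $\mathbb R^n$, and it implies that $F$ is locally Lipschitz.

Let $\bar z$ be a zero of $F$, let $z\in B_1(\bar z)$, and let $\bar x$ and $x$ be the corresponding proximal points. Convexity of $\varphi$ and the descent lemma give $\psi(x)-\psi(\bar x)\le\langle F(z),x-\bar x\rangle+C\|x-\bar x\|^2$. Hence
$$H(\tau,z)-\psi(\bar x)\le C\|z-\bar z\|^2\qquad\text{for all }z\in B_1(\bar z),\ \tau\le\tfrac14.\tag{8}$$

**Lemma 3.2.** *The linesearch always terminates. For every bounded set $\mathcal X$, there is $\tau_{\mathcal X}>0$ such that $x_k\in\mathcal X$ implies $\tau_{k+1}\ge\tau_{\mathcal X}$.*

*Proof.* Let $x_k\in\mathcal X$ and $\alpha\le\frac12$. By (7) for the preceding iterations,
$$6\|\xi_\alpha\|^2\le\tau_k\chi_k^2\le\tfrac2\lambda\big(H_0-\inf\nolimits_{\mathcal X}\psi\big)<\infty.$$
With $v_0:=(z_0-x_0)/\lambda$, we have $x_0=\operatorname{prox}_{\alpha\lambda\varphi}(x_0+\alpha\lambda v_0)$. Nonexpansiveness gives
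$$\|p_\alpha-x_0\|\le\|x_k-x_0\|+\lambda(\|\nabla f(x_k)\|+\|\xi_\alpha\|+\|v_0\|).$$
Thus $x_k$ and $p_\alpha$ lie in a bounded convex subset of $\operatorname{dom}\varphi$ that does not depend on $k$ or $\alpha$. Let $L$ be a Lipschitz constant of $\nabla f$ on this set. Lemma 2.4 shows $\alpha_k\ge1/(4(1+\lambda L))$. ∎

**Theorem 3.3.** *Let $\bar x$ be an accumulation point of $\{x_k\}$ and put $\bar z:=\bar x-\lambda\nabla f(\bar x)$. Then, for every bounded set $\mathcal X$,*
$$\inf_{k:\,x_k\in\mathcal X}\tau_k>0\qquad\text{and}\qquad\sum_{k:\,x_k\in\mathcal X}\chi_k^2<\infty.$$
*Moreover, $\bar z$ is an accumulation point of $\{z_k\}$, $F(\bar z)=0$, the point $\bar x=\operatorname{prox}_{\lambda\varphi}(\bar z)$ is stationary, and $H_k\downarrow\psi(\bar x)$.*

*Proof.* The sequence $\{H_k\}$ decreases, and $H_k\ge\psi(x_k)$ is bounded below along a subsequence. Hence $\{H_k\}$ converges. By (7), the steps $\|x_{k+1}-x_k\|$ are bounded. So if $x_k\in\mathcal X$ and $k\ge1$, then $x_{k-1}$ lies in a fixed bounded set. Lemma 3.2 now bounds $\tau_k$ from below, and summing (7) gives the second claim.

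Along a subsequence with $x_k\to\bar x$, we obtain $\chi_k\to0$, and then $z_k\to\bar z$ by (3). The remaining claims follow from the continuity of $F$, $\operatorname{prox}_{\lambda\varphi}$, and $H$. ∎

If $\nabla f$ is $L$-Lipschitz on $\operatorname{dom}\varphi$ and $\psi$ is bounded below, as in [1], no accumulation point is needed. In that case, the proof of Lemma 3.2 and (7) give $\sum_k\chi_k^2\le64(L+\lambda^{-1})(H_0-\inf\psi)$.

### 3.2 Convergence Under the Kurdyka-Łojasiewicz Inequality

A *desingularizing function* is a continuous concave function $\varrho:[0,\nu)\to\mathbb R_+$ that is $C^1$ on $(0,\nu)$ and satisfies $\varrho(0)=0$ and $\varrho'>0$. The function $\psi$ has the *KL property* at $\bar x$ if, for some such $\varrho$,
$$\varrho'(\psi(x)-\psi(\bar x))\operatorname{dist}(0,\partial\psi(x))\ge1$$
for all $x$ near $\bar x$ with $0<\psi(x)-\psi(\bar x)<\nu$. It has *exponent* $\theta\in[0,1)$ if $\varrho$ can be taken as a multiple of $t^{1-\theta}$. The next proof follows the standard pattern of [1, 18, 22].

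**Theorem 3.4.** *Let $\bar x$ and $\bar z$ be as in Theorem 3.3. Assume one of the following:*

*(a) $\psi$ has the KL property at $\bar x$.*

*(b) There are $\kappa>0$ and a neighborhood $V$ of $\bar z$ such that $\|z_k-\bar z\|\le\kappa\chi_k$ for all large $k$ with $z_k\in V$.*

*Then $\sum_k\|x_{k+1}-x_k\|<\infty$ and $z_k\to\bar z$. Under (b), or under (a) with exponent $\theta\le\frac12$, the sequences $\{z_k\}$ and $\{\chi_k\}$ converge r-linearly. Under (a) with exponent $\theta>\frac12$, we have $\|z_k-\bar z\|=O(k^{-(1-\theta)/(2\theta-1)})$.*

*Proof.* Let $h_k:=H_k-\psi(\bar x)$. By (7) and Theorem 3.3, $h_k>0$ and $h_k\downarrow0$. We first find a ball $U$ around $\bar x$ and a desingularizing function $\varrho_H$ such that
$$\varrho_H'(h_k)\chi_k\ge1\qquad\text{for all large }k\text{ with }x_k\in U.\tag{9}$$

In case (a), take $\varrho_H(t)=2\varrho(t/2)+\sqrt{\lambda t}$. If $\psi(x_k)-\psi(\bar x)\ge h_k/2$, then $\varrho'(h_k/2)\chi_k\ge1$ by (3) and concavity. Otherwise $\lambda\chi_k^2/8\ge h_k/2$, which means $\frac12\sqrt{\lambda/h_k}\,\chi_k\ge1$.

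In case (b), choose $U$ small. By (3) and Theorem 3.3, $z_k\in V\cap B_1(\bar z)$ for all large $k$ with $x_k\in U$. Then (8) gives $h_k\le C\chi_k^2$, so a multiple of $\sqrt t$ satisfies (9).

By (7) and the AM-GM inequality, $h_k-h_{k+1}\ge\sqrt{\tau_k/8}\,\chi_k(\|x_{k+1}-x_k\|-\omega_k)$. For the indices in (9), concavity and Theorem 3.3 therefore imply
$$\|x_{k+1}-x_k\|\le\omega_k+C_1[\varrho_H(h_k)-\varrho_H(h_{k+1})]\tag{10}$$
with a constant $C_1$. Choose a large index $K$ such that
$$\|x_K-\bar x\|+\sum_{k\ge K}e^{-\sqrt k}+C_1\varrho_H(h_K)$$
is less than the radius of $U$. Induction on (10) shows $x_k\in U$ for all $k\ge K$. Summing (10) proves finite length and $x_k\to\bar x$. Then $z_k\to\bar z$ by (3).

For the rates, put $\theta'=\max\{\theta,\frac12\}$ in case (a) and $\theta'=\frac12$ in case (b). By (7) and (9), for large $k$,
$$h_k^{2\theta'}\le C\chi_k^2\qquad\text{and}\qquad\chi_k^2\le C(h_k-h_{k+1}).$$
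Together with (3) and (10), this gives $\|z_k-\bar z\|=O(h_k^{1-\theta'}+\sum_{i\ge k}\omega_i)$.

If $\theta'=\frac12$, then $h_k$, $\chi_k$, and $\omega_k\le\sqrt{\chi_k}$ decay geometrically. If $\theta'>\frac12$, then $h_{k+1}^{1-2\theta}-h_k^{1-2\theta}$ is bounded below by a positive constant. Thus $h_k=O(k^{-1/(2\theta-1)})$, and $\omega_i\le e^{-\sqrt i}$ finishes the proof. ∎

### 3.3 Local Superlinear Convergence

We first show that the linesearch does not obstruct a good candidate.

**Lemma 3.5.** *Assume condition (b) of Theorem 3.4. Suppose that for all large $k$, one of the candidates, denoted by $z_k^c$, satisfies $\|z_k^c-\bar z\|=o(\chi_k)$. Then, for all large $k$,*
$$\alpha_k=1\qquad\text{and}\qquad\|z_{k+1}-\bar z\|\le C\|z_k^c-\bar z\|.$$

*Proof.* By Theorems 3.3 and 3.4, $z_k\to\bar z$, $\inf_k\tau_k>0$, and $\chi_k$ decays r-linearly. Hence $\|z_k^c-z_k\|=O(\chi_k)$ is eventually smaller than $\omega_k$. By (8),
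$$\mathcal H_k(1,\hat z_k)\le\mathcal H_k(1,z_k^c)=H(\tfrac14,z_k^c)\le\psi(\bar x)+C\|z_k^c-\bar z\|^2.\tag{11}$$
Suppose $\alpha_k\le\frac12$. Then (6) gives $\psi(\bar x)\le H_{k+1}\le\psi(x_k)+\tau_k\lambda\chi_k^2/8$. For large $k$, inserting this in (11) shows that $\alpha=1$ satisfies (6), a contradiction. So $\alpha_k=1$, and (7) and (11) yield
$$\tfrac14\tau_{k+1}\lambda\chi_{k+1}^2\le H_{k+1}-\psi(\bar x)\le C\|z_k^c-\bar z\|^2.$$
It remains to apply (b) at the index $k+1$. ∎

This lemma recovers the semismooth theory.

**Theorem 3.6.** *Suppose that the optional candidate is used and that $\bar z$ is an accumulation point of $\{z_k\}$. Let $M_k$ be matrices with $\|M_k^{-1}\|\le\kappa_M$ for large $k$, and put*
$$R_k:=\|F(z_k)-M_k(z_k-\bar z)\|+\|M_ks_k+F(z_k)\|.$$
*Assume that for every $\varepsilon>0$, we have $R_k\le\varepsilon\|z_k-\bar z\|$ whenever $k$ is large enough and $z_k$ is close enough to $\bar z$. Then $\alpha_k=1$ eventually and $z_k\to\bar z$ q-superlinearly. If $R_k=O(\|z_k-\bar z\|^{1+p})$ with $p>0$, the q-order is at least $1+p$.*

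*Proof.* By Theorem 3.3, $F(\bar z)=0$. We have
$$\|z_k-\bar z\|\le\kappa_M(\chi_k+R_k)\qquad\text{and}\qquad\|z_k+s_k-\bar z\|\le\kappa_MR_k.$$
The first inequality gives condition (b) with $\kappa=2\kappa_M$, so $z_k\to\bar z$. The second allows us to apply Lemma 3.5 with $z_k^c=z_k+s_k$. ∎

For the step (4), conditions (C.1)–(C.6) of [1] imply these hypotheses. Indeed,
$$F(z_k)-M_k(z_k-\bar z)=[\nabla f(x_k)-\nabla f(\bar x)-B_k(x_k-\bar x)]+(B_k-I/\lambda)[x_k-\bar x-D_k(z_k-\bar z)].$$
The first term is $o(\|z_k-\bar z\|)$ because $f$ is $C^2$ and the Dennis–Moré condition holds. The same is true of the second term, by semismoothness and the boundedness of $B_k$. By [1, Lemma 2.1], $\|M_ks_k+F(z_k)\|$ is at most $\|I-\lambda B_k\|$ times the solver tolerance, which is $o(\chi_k)$. Under the additional assumptions of [1, Theorem 3.14(ii)] with order $p$, all three terms are $O(\|z_k-\bar z\|^{1+p})$.

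We now drop these assumptions. In the next two lemmas, $\bar z$ is a fixed regular zero, $\beta_j:=\beta_j(\bar z)$, and $A_j:=A_j(\bar z)$.

**Lemma 3.7.** *There are $\kappa\ge1$ and a neighborhood $V$ of $\bar z$ with the following properties. Let $z\in V\setminus\{\bar z\}$, $r:=\lambda\chi(z)$, and $\Lambda:=\kappa+3$. Then $0<\Lambda r\le1$ and:*

*(i) $\kappa^{-1}\|y-\bar z\|\le\lambda\chi(y)\le\kappa\|y-\bar z\|$ for $y=z$ and for all $y\in B_{\Lambda r}(\bar z)$.*

*(ii) For $y\in z+r\mathcal S$, the matrix $N=N(y,r)$ is invertible with $\|N^{-1}\|\le\kappa$. Moreover, $\|y-N^{-1}F(y)-\bar z\|=o(r)$ as $z\to\bar z$, uniformly in $y$.*

*Proof.* Write $F(y)=J(y-\bar z)+o(\|y-\bar z\|)$ with $J$ invertible. This gives (i) for $\kappa$ large and $V$ small. The points $y$ and $y+r\mathbf e_i$ in (ii) lie in $B_{\Lambda r}(\bar z)$, so $N=J+o(1)$. Thus $\|N^{-1}\|\le\kappa$ if $\kappa>\|J^{-1}\|$ and $V$ is small. Finally,
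$$y-N^{-1}F(y)-\bar z=N^{-1}[(N-J)(y-\bar z)+o(r)]=o(r).\qquad∎$$

To obtain a rate, we study the points that a refresh in iteration $k$, followed by $m-1$ steps with the same matrix, would produce. These points are defined whether or not the algorithm computes them.

Fix $m\ge1$. If $z_k\in V\setminus\{\bar z\}$, put
$$y_0:=z_k+r_kw_k,\qquad N:=N(y_0,r_k),\qquad\delta_0:=r_k,\qquad\delta_1:=\sigma_kr_k,$$
and, for $i=1,\dots,m$,
$$\hat y_i:=y_{i-1}-N^{-1}F(y_{i-1}),\qquad y_i:=\hat y_i+\delta_iu_{k+i-1},\qquad\delta_{i+1}:=\sigma_{k+i}\lambda\chi(y_i).\tag{12}$$
Let $E_i$ be the event that $\|\hat y_l-\bar z\|\le\delta_l/2$ for all $1\le l\le i$, so that $E_0$ is certain. Set $Y_k:=1$ if $z_k\in V\setminus\{\bar z\}$ and $E_m$ fails. Otherwise, and after termination, set $Y_k:=0$.

Let $\mathcal F_k$ be the $\sigma$-algebra generated by $u_i,w_i$, $i<k$. Then $z_k$ is $\mathcal F_k$-measurable and $Y_k$ is $\mathcal F_{k+m}$-measurable. Finally, define
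$$j_k:=\Big\lfloor\log_2\frac1{\Lambda r_k}\Big\rfloor,\qquad W_k:=\lceil m\log_2k\rceil,\qquad\rho_k:=\sum_{j=j_k}^{j_k+W_k}\beta_j.$$

**Lemma 3.8.** *There are deterministic constants $C$ and $k_0$ such that the following holds whenever $k\ge k_0$ and $z_k\in V\setminus\{\bar z\}$.*

*(i) If $Y_k=0$, then $\chi(y_1)\le\eta_k\chi_k$ and $\chi(y_{i+1})\le\eta_{k+i}\chi(y_i)$ for $1\le i<m$.*

*(ii) $\mathbb E[Y_k\mid\mathcal F_k]\le C\rho_k^2/\sigma_k^2$.*

*Proof.* Choose $k_0\ge2$ such that, for $k\ge k_0$ and $0\le i\le m$,
$$3\kappa\sigma_{k+i}\le\min\{1,\eta_{k+i}\},\qquad\sigma_{k+i}\ge\sigma_k/2,\qquad\sigma_k\ge4\kappa/k.$$
On $E_i$ with $i\ge1$, we have $\delta_i/2\le\|y_i-\bar z\|\le3\delta_i$. Lemma 3.7(i) and induction on $i$ show that, on $E_i$,
$$\frac{\delta_i}{2\kappa}\le\lambda\chi(y_i)\le3\kappa\delta_i,\qquad\frac{\sigma_k}{4\kappa}\le\frac{\delta_{i+1}}{\delta_i}\le1,\qquad k^{-m}r_k\le\delta_i\le r_k.\tag{13}$$
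The last two estimates also hold for $i=0$. The first estimate proves (i).

For (ii), all expectations are conditional on $\mathcal F_k$. Put $A:=A_{j_k}$ and $R(y):=F(y)-A(y-\bar z)$. We claim that if $k^{-m}r_k\le\delta\le r_k$ and $y$ is uniform on a shell $v+\delta\mathcal S\subset B_{\Lambda\delta}(\bar z)$, then
$$\mathbb E\|R(y)\|^2\le C\delta^2\rho_k^2.\tag{14}$$

To see this, let $j:=\lfloor\log_2(1/(\Lambda\delta))\rfloor$. Then $\Lambda\delta\le2^{-j}<2\Lambda\delta$ and $j_k\le j\le j_k+W_k$. The shell lies in $B_{2^{-j}}(\bar z)$ and fills at least the fraction $(2\Lambda)^{-n}$ of its volume. Hence
$$\mathbb E\|F(y)-A_j(y-\bar z)\|^2\le(2\Lambda)^n4^{-j}\beta_j^2\le(2\Lambda)^{n+2}\delta^2\rho_k^2.$$
Lemma 2.3(i) gives $\|A_j-A\|\le C\rho_k$, and (14) follows.

We apply (14) with $\delta=r_k$ to $y_0$ and to each $y_0+r_k\mathbf e_l$. Since
$$(N-A)\mathbf e_l=\big(R(y_0+r_k\mathbf e_l)-R(y_0)\big)/r_k,$$
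we obtain $\mathbb E\|N-A\|^2\le C\rho_k^2$.

For $i\ge1$, the event $E_i$ and the quantities $\hat y_i$ and $\delta_i$ are determined by $\mathcal F_k$, $w_k$, and $u_k,\dots,u_{k+i-2}$. They are thus independent of $u_{k+i-1}$. Conditioning on them and using (13) and (14), we get $\mathbb E[\mathbb 1_{E_i}\|R(y_i)\|^2/\delta_i^2]\le C\rho_k^2$. This bound also holds for $i=0$. Now
$$\hat y_{i+1}-\bar z=N^{-1}[(N-A)(y_i-\bar z)-R(y_i)],$$
where $\|N^{-1}\|\le\kappa$ and, on $E_i$, $\|y_i-\bar z\|\le\Lambda\delta_i$. It follows that
$$\mathbb E\big[\mathbb 1_{E_i}\|\hat y_{i+1}-\bar z\|^2/\delta_i^2\big]\le C\rho_k^2,\qquad0\le i<m.$$
On $E_i\setminus E_{i+1}$, (13) gives $\|\hat y_{i+1}-\bar z\|/\delta_i>\sigma_k/(8\kappa)$. By Markov's inequality, this event has probability at most $C\rho_k^2/\sigma_k^2$. Summing over $i<m$ proves (ii). ∎

We can now prove the local theorem.

**Theorem 3.9.** *Suppose that $\{z_k\}$ has an accumulation point $\bar z$ that is a regular zero of $F$. Then:*

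*(i) $\alpha_k=1$ for all large $k$, and $z_k\to\bar z$ q-superlinearly.*

*Outside an event of probability zero, the following statements also hold.*

*(ii) There is $C$ such that $\|z_k-\bar z\|\le(C\ln^2k/\sqrt k)^k$ for all large $k$.*

*(iii) If the optional candidate is not used, the first $k$ iterations require $(1+o(1))k$ evaluations.*

*Proof.* *Step 1: Proof of (i).* Lemma 3.7(i) gives condition (b) of Theorem 3.4, so $z_k\to\bar z$. By Lemma 3.7(ii), the matrices computed in all late refreshes satisfy $\|N^{-1}\|\le\kappa$. Only finitely many other matrices occur, and they are invertible. Hence $\|N^{-1}\|$ is bounded along the run, and $z_k^s\to\bar z$.

In an iteration without a refresh, $\chi(z_k^s)\le\eta_k\chi_k$, so $\|z_k^s-\bar z\|=o(\chi_k)$ by Lemma 3.7(i). In an iteration with a refresh, the same estimate follows from Lemma 3.7(ii) and $\sigma_k\to0$. Lemma 3.5 now proves (i). It also provides $C_2\ge1$ with
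$$\chi_{k+1}\le C_2\chi(z_k^s)\qquad\text{for all large }k.\tag{15}$$

*Step 2: The failures are rare.* Regular zeros are isolated, so there are at most countably many. We may thus fix $\bar z$ and $m$, and argue on the event that the run is infinite and converges to $\bar z$. By (i), there is $k_1\ge k_0$ such that $z_k\in V$ and $\chi_{k+1}\le\chi_k/2$ for $k\ge k_1$. In particular, $j_k$ is strictly increasing for $k\ge k_1$.

Fix $j$ and consider the indices $k\ge k_1$ with $j_k\le j\le j_k+W_k$. If $k'$ is the first of them, all of them satisfy $j_{k'}\le j_k\le j_{k'}+W_{k'}$. So there are at most $W_{k'}+1$ such indices, and each has $W_k\ge W_{k'}$. By the Cauchy–Schwarz inequality,
$$\sum_{k\ge k_1}\frac{\rho_k^2}{(W_k+1)^2}\le\sum_{k\ge k_1}\frac1{W_k+1}\sum_{j=j_k}^{j_k+W_k}\beta_j^2\le\sum_j\beta_j^2<\infty.$$
Since $W_k=O(\ln k)$ and $\sigma_k^2$ is of order $\ln^3k/k$, Lemma 3.8(ii) implies
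$$\sum_{k\ge2}\frac{\ln k}k\,\mathbb E[Y_k\mid\mathcal F_k]<\infty.$$

We use a special case of the Robbins–Siegmund theorem [24]. If $Z_i\ge0$ is adapted to a filtration $\{\mathcal A_i\}$, then $\sum_iZ_i<\infty$ almost surely on the event $\sum_i\mathbb E[Z_i\mid\mathcal A_{i-1}]<\infty$. Applied to each residue class of $k$ modulo $m$, this gives $\sum_kY_k\ln k/k<\infty$. By Kronecker's lemma, almost surely,
$$\sum_{k<K}Y_k=o(K/\ln K).\tag{16}$$

*Step 3: Proof of (ii).* Take $m=1$, and increase $k_1$ so that (15) and $\eta_k\ge1/k$ hold for $k\ge k_1$. Let $k\ge k_1$ and $Y_k=0$. Then $\chi(z_k^s)\le\eta_k\chi_k$: without a refresh this is the test in Algorithm 1, and with a refresh we have $z_k^s=y_1$ and Lemma 3.8(i) applies. If $Y_k=1$, we still have $\chi_{k+1}\le\chi_k\le k\eta_k\chi_k$. Therefore,
$$\chi_K\le\chi_{k_1}\,K^{\sum_{k<K}Y_k}\prod_{k=k_1}^{K-1}C_2\eta_k.$$
By (16), the middle factor is $e^{o(K)}$. Since $K!\ge(K/e)^K$, the product is at most $(C\ln^2K/\sqrt K)^K$ for large $K$. Lemma 3.7(i) gives (ii).

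*Step 4: Proof of (iii).* Without the optional candidate, (i) gives $z_{k+1}=z_k^s$ for large $k$. Let $m$ be arbitrary, and suppose that a refresh occurs in a late iteration $k$ with $Y_k=0$. Comparing (12) with Algorithm 1 and using Lemma 3.8(i), we see inductively that $z_{k+i}=y_i$ for $1\le i\le m$. Moreover, no refresh occurs in iterations $k+1,\dots,k+m-1$.

By (16), the first $K$ iterations thus contain at most $K/m+o(K)$ refreshes. Almost surely this holds for all $m$, so there are $o(K)$ refreshes. Late iterations need no backtracking. Each of them costs one evaluation, plus $n+2$ in case of a refresh. ∎

Combining this with Lemma 2.3 gives our main result.

**Theorem 3.10.** *Let $\varphi$ be convex, lower semicontinuous, and proper, and let Assumption 3.1 hold. There is a Lebesgue null set $\mathcal N\subset\mathbb R^n$, depending only on $f$, $\varphi$, and $\lambda$, with the following property. For every $b\notin\mathcal N$ and every $z_0$, Algorithm 2 applied to $\psi_b$ behaves in one of three ways:*

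1. *It stops at a stationary point.*
2. *$\|x_k\|\to\infty$. This cannot happen if $\psi_b$ has bounded sublevel sets.*
3. *Unit steps are eventually accepted, and $z_k$ converges q-superlinearly to a point $\bar z$ for which $\operatorname{prox}_{\lambda\varphi}(\bar z)$ is stationary.*

*In the third case, almost surely, $\|z_k-\bar z\|\le(C\ln^2k/\sqrt k)^k$ for some $C$ and all large $k$. If, in addition, the optional candidate is not used, then $\|z_k-\bar z\|\le\varepsilon$ is almost surely reached within*
$$(2+o(1))\frac{\ln(1/\varepsilon)}{\ln\ln(1/\varepsilon)}\qquad(\varepsilon\to0)\tag{17}$$
*evaluations.*

*Proof.* Let $\mathcal N$ be the exceptional set in Lemma 2.3(iii). If neither of the first two cases occurs, then $\{x_k\}$ has an accumulation point. By Theorem 3.3, $\{z_k\}$ accumulates at a zero of $F-b$. This zero is regular, so Theorem 3.9 applies. Its part (ii) gives $\ln(1/\|z_k-\bar z\|)\ge(\frac12-o(1))k\ln k$, and part (iii) then yields (17). The claim about sublevel sets follows from $\psi_b(x_k)\le H_0$. ∎

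The constant $C$ and the $o(1)$ terms depend on the instance, including its dimension, and on the run. The leading factor in (17) does not.

## 4 Optimality of the Rate

Let $\mathcal G$ be the class of functions $G\in C^1(\mathbb R)$ for which all difference quotients of $G'$ lie in $[\frac12,\frac32]$. We consider $\psi_b(x)=G(x)-bx$ and denote its minimizer by $\bar x$. The function $G$ can be written in the form (1) in two ways:
$$f=G,\ \ \varphi=0\qquad\text{or}\qquad f(x)=-\tfrac12x^2,\ \ \varphi(x)=G(x)+\tfrac12x^2.$$

We use an oracle that covers both splittings. A *method* knows $b$ and chooses each call as a measurable function of $b$, a random seed, and the previous answers. A call specifies either a point $x$, or a pair $(\mu,\zeta)$ with $\mu>0$. In the second case, $x:=\operatorname{prox}_{\mu\varphi}(\zeta)$ for the second splitting. The oracle returns $x$, $G(x)$, $G'(x)$, and any further measurable information that depends only on the germ of $G$ at $x$. This includes generalized derivatives of $G'$ and of the proximity operator.

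Let $x^{(k)}$ be the point of the $k$-th call. A method that stops is regarded as repeating its last call.

**Theorem 4.1.** *For every method, there are $G\in\mathcal G$ and a set of parameters $b$ of positive measure such that, for each of these $b$, almost surely*
$$\min_{i\le k}|x^{(i)}-\bar x|\ge\big(\sqrt k\,\ln^{14}k\big)^{-k}\qquad\text{for all large }k.$$
*In particular, accuracy $\varepsilon$ requires at least $(2-o(1))\ln(1/\varepsilon)/\ln\ln(1/\varepsilon)$ calls.*

*Proof.* *Step 1: A random instance.* Let $g$ be the $C^1$ function supported in $[0,1]$ whose second derivative equals $1,-1,-1,1$ on the four quarters of $[0,1]$. On this interval, $|g'(t)|=\operatorname{dist}(t,\{0,\frac12,1\})$.

An interval of *level* $j\ge0$ has the form $I=[l4^{-j},(l+1)4^{-j}]\subset[0,1]$ with an integer $l$. Put $g_I(x):=16^{-j}g(4^jx-l)$. Let the coefficients $\gamma_I$ be independent and uniform on $[-1,1]$, and set
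$$a_j:=\frac{c_0}{\sqrt{j+3}\,\ln(j+3)},$$
where $c_0>0$ is so small that $\sum_ja_j^2\le\frac1{32}$. In particular, $a_j\le\frac14$. The function
$$T_j:=\sum_{i<j}\ \sum_{I\text{ of level }i}a_i\gamma_Ig_I''$$
is constant on the interior of each interval of level $j$. We call such an interval *active* if $|T_i|\le\frac14$ on its interior for all $i\le j$. This depends only on the coefficients of the intervals that strictly contain it. Define
$$G(x):=\tfrac12x^2+\sum_{j\ge0}\ \sum_{I\text{ active of level }j}a_j\gamma_Ig_I(x).$$
The series and its derivative converge uniformly. The second derivatives of the partial sums over $j\le J$ lie in $[\frac12,\frac32]$ almost everywhere. Hence $G\in\mathcal G$.

Let $X$ be uniform on $[0,1]$ and independent of the coefficients and the seed. Let $I_j$ be the almost surely unique interval of level $j$ that contains $X$. Put
$$b:=X+\sum_{j\ge0}a_j\gamma_{I_j}g_{I_j}'(X),$$
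and run the method on $(G,b)$.

Let $E$ be the event that all $I_j$ are active. Given $X$, the increments of $T_j(X)$ are independent and centered, with total variance at most $\frac1{32}$. Kolmogorov's maximal inequality gives $\mathbb P(E)\ge\frac12$. On $E$, we have $b=G'(X)$, that is, $\bar x=X$.

*Step 2: What is known before the first call in $I_j$.* We assign a *target* $y$ to each call. For a point call, $y:=x$. For a proximal call, $y:=(\zeta-\mu b)/(1+\mu)$, so that $x-y=-\frac\mu{1+\mu}(G'(x)-b)$. The target is known before the call is answered, and
$$|y-X|\le\tfrac52|x-X|\qquad\text{on }E.\tag{18}$$
Let $y_j$ be the target of the first call whose point lies in $I_j$, with $y_j:=\infty$ if there is none.

Let $G_j\in\mathcal G$ be obtained from $G$ by deleting all terms with $I\subset I_j$. The functions $G$ and $G_j$ agree outside $I_j$. Since the proximal equation has a unique solution, the point of a call lies outside $I_j$ for $G$ if and only if it does so for $G_j$. In that case, the two answers coincide. We can thus read off $y_j$ from the run on $(G_j,b)$. Consequently, $y_j$ is a function of $b$, the seed, $I_j$, and the coefficients $\gamma_I$ with $I\not\subset I_j$.

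*Step 3: The target is unlikely to be accurate.* Condition on the seed, on $I_j$, and on all $\gamma_I$ with $I\ne I_j$. Suppose that $I_j$ is active. Then $y_j=y_j(b)$ is a fixed function of $b$, while $X$ is uniform on $I_j$ and independent of $\gamma_{I_j}$.

In the definition of $b$, the term $X$ and the terms of levels below $j$ add up to an affine function on $I_j$ with slope in $[\frac34,\frac54]$. The remaining terms are bounded in total by $4^{-j}/12$. So $b$ lies in a fixed interval of length $2\cdot4^{-j}$.

Let $t\in[0,1]$ be the relative position of $X$ in $I_j$, and let $\delta\in(0,1]$. The event $|g'(t)|\le\sqrt\delta$ has probability at most $4\sqrt\delta$. Given $X$, the variable $b$ is uniform on an interval of length $2a_j4^{-j}|g'(t)|$. Hence, where $|g'(t)|>\sqrt\delta$, the joint density of $(X,b)$ is at most $16^j/(2a_j\sqrt\delta)$. The admissible pairs $(x,b)$ with $|y_j(b)-x|\le\delta a_j4^{-j}$ cover an area of at most $4\delta a_j16^{-j}$. Altogether,
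$$\mathbb P\big(E\cap\{|y_j-X|\le\delta a_j4^{-j}\}\big)\le6\sqrt\delta.$$

Put $Z_j:=a_j4^{-j}/|y_j-X|$ on $E$, and $Z_j:=0$ otherwise. The last estimate gives $\mathbb EZ_j^{1/4}\le1+6\int_1^\infty s^{-2}ds=7$. Thus $\sum_jZ_j^{1/4}/((j+3)\ln^2(j+3))$ is almost surely finite. With a finite random constant $C$, we obtain
$$\sum_{j\le J}Z_j^{1/4}\le C(J+3)\ln^2(J+3)\qquad\text{for all }J.\tag{19}$$

*Step 4: Counting calls.* We work on $E$. Let $J_k$ be the smallest $j$ such that $I_j$ contains none of the first $k$ points, with $J_0:=0$.

Suppose that $J_k>J_{k-1}=j$. Then the $k$-th call is the first in $I_j$. By (18), $|x^{(k)}-X|\ge\frac25a_j4^{-j}/Z_j>0$, so $J_k$ is finite. Since $x^{(k)}\in I_{J_k-1}$, it follows that
$$4^{J_k-J_{k-1}}\le10Z_j/a_j.$$
Each $j$ occurs in this way at most once. We multiply these inequalities and use $Z_j\le(1+Z_j^{1/4})^4$, the AM-GM inequality, and (19). For $J=J_k$, this gives
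$$4^J\le\Big(\frac{10}{a_J}\Big)^k\Big(1+\frac{C(J+3)\ln^2(J+3)}k\Big)^{4k}.$$
Taking logarithms shows $J_k\le Ck\ln(J_k+3)$, and hence $J_k=O(k\ln k)$. Inserting this bound on the right-hand side yields, for large $k$,
$$4^{J_k}\le\big(C\sqrt k\,\ln^{27/2}k\big)^k.$$

By the Borel–Cantelli lemma, there is almost surely $c_1>0$ such that, for all $j$, the distance from $X$ to the endpoints of $I_j$ is at least $c_14^{-j}/(j+1)^2$. The first $k$ points lie outside $I_{J_k}$. The asserted bound therefore holds almost surely on $E$.

*Step 5: Fixing $G$.* The event $E$ does not depend on the seed. By Fubini's theorem, we can fix the coefficients so that, for all $X$ in a set of measure at least $\frac12$, the event $E$ occurs and the bound holds for almost every seed. The image of this set under $G'$ has measure at least $\frac14$. It is the required set of parameters $b$. ∎

The theorem extends to every dimension by using $G(x_1)+\frac12\sum_{i\ge2}x_i^2$. Each call for this function can be simulated by one call for $G$, and $(b_2,\dots,b_n)\in[0,1]^{n-1}$ can be treated as part of the seed. Thus (17) is optimal for every $n$.

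**Remark 4.2.** For one prescribed parameter, the classical resisting oracle argument [25] rules out superlinear convergence. Consider $b=0$ and a deterministic method using point calls. Choose $a\in(0,\frac14)$ and a smooth function $v$ supported in $[-1,1]$ with $|v''|\le\frac12$ and $v'=a$ on $[-2a,2a]$.

Start with $G(x)=x^2/2$, $p=0$, and $\ell=1$, and maintain $G'(x)=x-p$ on $[p-\ell,p+\ell]$. Before answering a call, add $\pm\ell^2v((x-p)/\ell)$ to $G$. Choose the sign so that the new minimizer $p\mp a\ell$ has distance at least $a\ell$ from the call. Then replace $(p,\ell)$ by $(p\mp a\ell,a\ell/2)$. The limit function lies in $\mathcal G$, is consistent with all answers, and satisfies $|x^{(k)}-\bar x|\ge(a/2)^k$.

## 5 Conclusion and Future Work

For almost every linear perturbation of (1), a locally Lipschitz gradient and a convex $\varphi$ suffice for superlinear convergence of a normal map-based Newton method. The best error that can be guaranteed after $k$ evaluations is $k^{-(1/2+o(1))k}$, and Algorithm 2 attains it. When the step of [1] is added as a candidate, the algorithm also keeps the fast local convergence known for semismooth problems.

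Our estimates are asymptotic, and we make no claim about practical performance. It would be useful to have a nonasymptotic version for Gaussian $b$ with polynomial dependence on $n$. We also leave open whether a deterministic method can attain the factor 2 in (17) in every dimension.

## References

1. Zeng, H., Ouyang, W., Milzarek, A.: A linesearch-type normal map-based semismooth Newton method for nonsmooth nonconvex composite optimization. arXiv:2602.13000 (2026)
2. Ouyang, W., Milzarek, A.: A trust region-type normal map-based semismooth Newton method for nonsmooth nonconvex composite optimization. Math. Program. 212, 389–435 (2025)
3. Robinson, S.M.: Normal maps induced by linear transformations. Math. Oper. Res. 17 (1992)
4. Qi, L., Sun, J.: A nonsmooth version of Newton's method. Math. Program. 58 (1993)
5. Kummer, B.: Newton's method for non-differentiable functions. In: Advances in Mathematical Optimization. Akademie-Verlag (1988)
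6. Gfrerer, H.: On a globally convergent semismooth\* Newton method in nonsmooth nonconvex optimization. arXiv:2403.10142 (2024)
7. Wu, Y., Wu, P., Hu, Y., Pan, S., Yang, X.: A globalized semismooth Newton method for prox-regular optimization problems. arXiv:2509.05765 (2025)
8. Alphonse, A., Dvurechensky, P., Sirotenko, C.: Skip the Hessian, keep the rates: globalized semismooth Newton with lazy Hessian updates. arXiv:2602.08069 (2026)
9. Lee, C.-p., Wright, S.J.: Revisiting superlinear convergence of proximal Newton-like methods to degenerate solutions. arXiv:2602.10470 (2026)
10. Themelis, A., Stella, L., Patrinos, P.: Forward-backward envelope for the sum of two nonconvex functions: further properties and nonmonotone linesearch algorithms. SIAM J. Optim. 28 (2018)
11. Ip, C.-M., Kyparisis, J.: Local convergence of quasi-Newton methods for B-differentiable equations. Math. Program. 56 (1992)
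12. Potra, F.A., Qi, L., Sun, D.: Secant methods for semismooth equations. Numer. Math. 80 (1998)
13. Rodomanov, A., Nesterov, Y.: Rates of superlinear convergence for classical quasi-Newton methods. Math. Program. 194 (2022)
14. Bolte, J., Daniilidis, A., Lewis, A.: Tame functions are semismooth. Math. Program. 117 (2009)
15. Drusvyatskiy, D., Ioffe, A.D., Lewis, A.S.: Generic minimizing behavior in semialgebraic optimization. SIAM J. Optim. 26 (2016)
16. De Marchi, A., Themelis, A.: Proximal gradient algorithms under local Lipschitz gradient continuity. J. Optim. Theory Appl. 194 (2022)
17. Kanzow, C., Mehlitz, P.: Convergence properties of monotone and nonmonotone proximal gradient methods revisited. J. Optim. Theory Appl. 195 (2022)
18. Jia, X., Kanzow, C., Mehlitz, P.: Convergence analysis of the proximal gradient method in the presence of the Kurdyka–Łojasiewicz property without global Lipschitz assumptions. SIAM J. Optim. 33 (2023)
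19. Dorronsoro, J.R.: A characterization of potential spaces. Proc. Amer. Math. Soc. 95 (1985)
20. Ortega, J.M., Rheinboldt, W.C.: Iterative Solution of Nonlinear Equations in Several Variables. Academic Press (1970)
21. Burke, J.V., Lewis, A.S., Overton, M.L.: A robust gradient sampling algorithm for nonsmooth, nonconvex optimization. SIAM J. Optim. 15 (2005)
22. Attouch, H., Bolte, J.: On the convergence of the proximal algorithm for nonsmooth functions involving analytic features. Math. Program. 116 (2009)
23. Evans, L.C., Gariepy, R.F.: Measure Theory and Fine Properties of Functions. CRC Press (1992)
24. Robbins, H., Siegmund, D.: A convergence theorem for non negative almost supermartingales and some applications. In: Optimizing Methods in Statistics. Academic Press (1971)
25. Nemirovski, A.S., Yudin, D.B.: Problem Complexity and Method Efficiency in Optimization. Wiley (1983)
26. Novak, E., Ritter, K., Woźniakowski, H.: Average-case optimality of a hybrid secant-bisection method. Math. Comp. 64 (1995)
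27. Rudin, W.: Well-distributed measurable sets. Amer. Math. Monthly 90 (1983)

## Appendix A: Proof of Lemma 2.3

(i) Let $r=2^{-j}$, and let $h$ be uniform on $B_{r/2}(0)$. For every matrix $A$,
$$(\mathbb E\|Ah\|^2)^{1/2}=\frac{r\|A\|_F}{2\sqrt{n+2}},$$
where $\|\cdot\|_F$ is the Frobenius norm. The balls $B_r(0)$ and $B_{r/2}(0)$ have volume ratio $2^n$. The triangle inequality in $L^2$ therefore gives
$$\frac{r\,\|A_{j+1}(z)-A_j(z)\|_F}{2\sqrt{n+2}}\le2^{n/2}r\beta_j(z)+\frac r2\beta_{j+1}(z).$$

(ii) This is a form of Dorronsoro's theorem [19]. We include the standard Fourier argument. The claim is local, so after multiplying by a smooth cutoff we may assume that $F$ is Lipschitz and compactly supported.

For $r=2^{-j}$, let $\tilde A(z)$ be the Jacobian of the convolution of $F$ with the Gaussian density of covariance $r^2I$. For $\|h\|\le r$, the Fourier transform of $z\mapsto F(z+h)-F(z)-\tilde A(z)h$ is
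$$\Big(e^{i\langle\xi,h\rangle}-1-i\langle\xi,h\rangle e^{-r^2\|\xi\|^2/2}\Big)\hat F(\xi).$$
With $t=r\|\xi\|$, the factor in parentheses has modulus at most
$$\min\big\{\tfrac12t^2+\tfrac12t^3,\ 2+te^{-t^2/2}\big\}\le3\min\{t^2,1\}.$$
We use $\tilde A(z)$ as a competitor in the definition of $\beta_j(z)$. The theorems of Tonelli and Plancherel give
$$\int\sum_j\beta_j(z)^2\,dz\le C\int\sum_j4^j\min\{16^{-j}\|\xi\|^4,1\}\,\|\hat F(\xi)\|^2\,d\xi\le C\int\|\xi\|^2\|\hat F(\xi)\|^2\,d\xi.$$
The last integral is a constant multiple of $\int\|F'(z)\|_F^2\,dz$, which is finite. Hence the sum is finite almost everywhere.

(iii) Let $Z$ be the set of points at which $F$ is not differentiable or $\sum_j\beta_j(z)^2=\infty$. By Rademacher's theorem and (ii), $Z$ is a null set. Since $F$ is locally Lipschitz, $F(Z)$ is a null set as well.

Let $Z'$ be the set of points at which $F'$ exists and is singular. The area formula [23, Section 3.3] bounds the measure of $F(Z')$ by $\int_{Z'}|\det F'(z)|\,dz=0$. Subtracting $b$ from $F$ changes neither $F'$ nor $\beta_j$. Therefore, for every $b\notin F(Z)\cup F(Z')$, all zeros of $F-b$ are regular. ∎
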